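# Nonnegativity Stabilizes One of Nesterov's Two Momentum Methods in Ordered Subsets X-Ray CT Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ordered subsets (OS) methods for X-ray CT have been combined with two forms of Nesterov's momentum, one that extrapolates the last two images and one that accumulates all gradients. Without constraints the two algorithms are identical. This paper shows that the nonnegativity constraint separates them. The accumulating method obeys a reflection principle: a voxel receives positive momentum only when it exceeds a discounted record of its own past values. We deduce that its images stay bounded for every number and order of subsets. This requires a nonnegative system matrix, a convex penalty on neighbor differences, the usual separable surrogate step sizes, and a mild coverage condition. For any smooth convex cost and voxelwise bounded gradient errors, its $K$th image has cost error $O(1/K^2)$ plus a term controlled by the error size and the image size, with no factor growing with $K$. For penalized least squares problems on which plain OS is contractive, it asymptotically follows plain OS in time average. The extrapolating method has none of these properties. It can diverge exponentially on a noiseless ten-voxel problem with four balanced subsets.**

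***Index Terms*—Computed tomography (CT), error accumulation, momentum, nonnegativity constraint, ordered subsets, separable quadratic surrogates, stability.**

## I. Introduction

Statistical X-ray CT reconstruction minimizes a regularized cost function over nonnegative images. Ordered subsets (OS) methods [2], [3] reduce the work per update by using only one of $M$ subsets of the rays. Kim, Ramani and Fessler [1] accelerated OS with separable quadratic surrogates (OS-SQS) by applying momentum after every subset. Their algorithm OS-mom1 extrapolates the last two images, as in [4], [5]. Their algorithm OS-mom2 accumulates all past gradients, as in [6].

In the experiments of [1], the two algorithms were nearly indistinguishable with one subset, but OS-mom2 was more stable with many. The authors suggested that the form of the momentum, or the feasibility of the search points, might be responsible. Without constraints the two recursions produce the same iterates (see [7] and Section III), so any difference must come from the constraint. We therefore ask: *can nonnegativity alone, which leaves the feasible set unbounded, stop momentum from accumulating the errors of ordered subsets?*

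Earlier work suggests that it cannot. The bound for OS-mom2 in [1, eq. (16)], based on [8], assumes random subsets and bounded iterates, and its error term grows linearly with the number of updates. Such growth is typical of inexact accelerated methods [9], [10]. Bounds without it are known on compact feasible sets, notably that of d'Aspremont [11] for the method of [6]; see also [12]. The error measure in [11] is infinite on the orthant for every nonzero gradient error. On unbounded sets, known remedies include early stopping and added regularization [13]. For finite sums, momentum can cause divergence [14], including by resonance [15]. Guarantees for sampling without replacement apply momentum once per pass [16], or use a fixed friction and small steps [17]. We know of no boundedness or convergence result for unrelaxed OS-mom2 with a deterministic order, a case that [1] leaves open.

This paper shows that the answer is yes for OS-mom2 and no for OS-mom1. We first prove a voxelwise inequality for OS-mom2 that holds for arbitrary gradient sequences. It has three consequences.

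1. For CT cost functions satisfying conditions (C1)–(C4) below, the images are bounded for every subset order (Theorem 1 and Lemma 2).
2. For smooth convex costs with voxelwise bounded gradient errors, the last image attains Nesterov's rate up to an error term that does not accumulate (Theorem 2).
3. For penalized weighted least squares (PWLS) problems on which OS-SQS is contractive, OS-mom2 follows OS-SQS in time average (Theorem 3).

We then give an example where OS-mom1 diverges exponentially. In a second example, gradient errors of size $\sigma$ leave OS-mom1 with a cost error of order at least $\sigma^{2/3}$, whereas that of OS-mom2 is $O(\sigma)$.

Section II describes the problem and Section III the algorithms. Section IV proves stability and Section V studies convergence. Section VI presents the counterexamples, and Section VII concludes.

## II. Problem

We minimize $\Psi=\sum_{m=0}^{M-1}\Psi_m$ over $\mathcal X=\mathbb R_+^N$, where

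$$\Psi_m(x)=\sum_{i\in I_m}h_i([Ax]_i)+\frac1M R(x),\qquad R(x)=\sum_r\beta_r\,\psi([Cx]_r). \tag{1}$$

Here $I_m$ is the $m$th subset of rays, and $\hat x$ denotes a minimizer. The PWLS cost has $h_i(l)=w_i(l-y_i)^2/2$ with $w_i>0$. We write $f_m\triangleq M\Psi_m$, and say that subset $m$ *sees* voxel $j$ if $a_{ij}>0$ for some $i\in I_m$.

Inequalities, maxima, absolute values and $[\cdot]_+$ act on vectors voxelwise. The symbols $\preceq$ and $\prec$ denote the semidefinite order. A positive diagonal matrix $D$ *majorizes* a function $f$ if

$$f(x)\le f(z)+\nabla f(z)^\top(x-z)+\tfrac12\|x-z\|_D^2\qquad\forall x,z\in\mathcal X. \tag{2}$$

Where stated, we use the following conditions.

- **(C1)** The matrix $A$ is entrywise nonnegative. Each $h_i$ is convex and continuously differentiable on $[0,\infty)$, and its derivative is positive somewhere.
- **(C2)** Each row of $C$ is a nonzero multiple of the difference of two voxels, called neighbors, and $\beta_r>0$. The potential $\psi$ is even and twice continuously differentiable, with $0<\ddot\psi\le\ddot\psi(0)$. We allow $C$ to have no rows, so that $R=0$.
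- **(C3)** Each connected component of the neighbor graph contains a voxel that every subset sees.
- **(C4)** $D\succ H_R\triangleq\ddot\psi(0)\,C^\top\mathrm{diag}\{\beta_r\}C$.

The potential used in [1] satisfies (C2). If every voxel lies on some ray, the uniform and nonuniform SQS matrices [1, eqs. (7), (25)] satisfy (C4) and majorize the PWLS cost. None of these conditions requires balanced subsets.

## III. OS-SQS Methods With Momentum

Table I lists the algorithms of [1]. The index $k$ counts subiterations, so $n$ passes through the data correspond to $k=nM$. The order $m_0,m_1,\dots$ is arbitrary unless we say otherwise.

**TABLE I. OS-SQS methods with and without momentum**

| Method | Update |
|---|---|
| Initialization | $z_0=q_0=v_0=x_0\in\mathcal X$, $\;t_0=1$ |
| All methods | $g_k=\nabla f_{m_k}(z_k)$, $\;x_{k+1}=[z_k-D^{-1}g_k]_+$, $\;t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ |
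| OS-SQS | $z_{k+1}=x_{k+1}$ |
| OS-mom1 | $z_{k+1}=x_{k+1}+\mu_k(x_{k+1}-x_k)$, $\;\mu_k=(t_k-1)/t_{k+1}$ |
| OS-mom2 | $q_{k+1}=q_k-t_kD^{-1}g_k$, $\;v_{k+1}=[q_{k+1}]_+$, $\;z_{k+1}=x_{k+1}+(v_{k+1}-x_{k+1})/t_{k+1}$ |

Set $t_{-1}=0$. Then $t_k^2-t_k=t_{k-1}^2$, and the increments $t_k-t_{k-1}=1/(1+\sqrt{1-1/t_k})$ decrease from $1$ to $1/2$. Hence

$$\sum_{l=0}^kt_l=t_k^2,\qquad t_k\ge\frac{k+2}2,\qquad \frac{t_{K-1}}{t_{k-1}}\le\frac Kk\quad(1\le k\le K). \tag{3}$$

If both projections are removed, OS-mom2 satisfies $q_{k+1}=t_kx_{k+1}-(t_k-1)x_k$ and is exactly OS-mom1.

The substitution $x\mapsto D^{1/2}x$ preserves $\mathcal X$ and the voxelwise order. We therefore take $D=I$ in the proofs of Lemma 1 and Theorems 1–3.

## IV. Stability of OS-mom2

### A. A Reflection Principle

Define the *discounted record* of the images by $s_0=x_0$ and

$$s_{k+1}=\max\{x_{k+1},\,(1-1/t_k)s_k\}. \tag{4}$$

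Equivalently, $t_{k-1}^2s_k=\max_{1\le l\le k}t_{l-1}^2x_l$ for $k\ge1$. Also define $\bar v_0=x_0$ and

$$\bar v_{k+1}=t_ks_{k+1}-(t_k-1)s_k,\qquad \bar z_k=(1-1/t_k)s_k+\bar v_k/t_k .$$

These vectors are nonnegative and are used only in the analysis. The next lemma is an analogue of Skorokhod's formula [18], which expresses a reflected path through a running extremum.

*Lemma 1:* For arbitrary vectors $g_k$, OS-mom2 satisfies

$$q_{k+1}\le t_kx_{k+1}-(t_k-1)s_k\qquad(k\ge0). \tag{5}$$

Consequently $v_k\le\bar v_k$ and $z_k\le\bar z_k\le2s_k$ for all $k$, and

$$\sum_{k=1}^Kt_{k-1}v_k\le t_{K-1}^2s_K. \tag{6}$$

*Proof:* We have $-g_k\le x_{k+1}-z_k$ and $t_kz_k=(t_k-1)x_k+v_k$. Therefore

$$q_{k+1}\le t_kx_{k+1}-(t_k-1)x_k+\min\{q_k,0\}.$$

This gives (5) for $k=0$. For $k\ge1$, it suffices to show that $\min\{q_k,0\}\le(t_k-1)(x_k-s_k)$.

This is clear at a voxel where $s_k=x_k$. At any other voxel, $s_k=(1-1/t_{k-1})s_{k-1}>x_k$, and the induction hypothesis gives

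$$q_k\le t_{k-1}(x_k-s_k)\le(t_k-1)(x_k-s_k).$$

This proves (5).

By (4), the positive part of the right side of (5) is $\bar v_{k+1}$. Thus $v_k\le\bar v_k$, and so $z_k\le\bar z_k$. For $k\ge1$ we have $\bar z_k=s_k+\mu_{k-1}(s_k-s_{k-1})\le2s_k$. Finally, $t_k\bar v_{k+1}=t_k^2s_{k+1}-t_{k-1}^2s_k$, which telescopes to give (6). ∎

A voxel that fails to exceed its discounted record thus has $v_k=0$, and its momentum $z_k-x_k$ is only $-x_k/t_k$. Positive momentum is limited in total: by (3) and (6),

$$s_k\le4s_K\quad(K/2\le k\le K),\qquad\qquad \sum_{K/2\le k\le K}\frac{v_k}{t_k}\le4s_K. \tag{7}$$

### B. Boundedness of the Images

It remains to bound the record. We compare all subset gradients with the gradient of one function.

*Assumption 1:* There is a differentiable convex function $\phi$ on $\mathcal X$, majorized by $D$ and with bounded sublevel sets, such that

- (a) $\nabla\phi(x)\le\nabla f_m(x)$ for all $m$ and all $x\in\mathcal X$;
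- (b) the map $x\mapsto x-D^{-1}\nabla\phi(x)$ preserves the voxelwise order on $\mathcal X$.

*Lemma 2:* Conditions (C1)–(C4) imply Assumption 1.

*Proof:* See Appendix A. ∎

*Theorem 1:* Under Assumption 1, for every subset order and every $k\ge1$, OS-mom2 satisfies

$$\phi(s_k)\le\phi(0)+\frac{2\|x_0\|_D^2}{(k+1)^2}. \tag{8}$$

Hence $s_k$, $x_k$ and $z_k$ lie in a bounded set that does not depend on the order.

*Proof:* The definitions give

$$s_{k+1}=(1-1/t_k)s_k+\bar v_{k+1}/t_k,\qquad s_{k+1}-\bar z_k=(\bar v_{k+1}-\bar v_k)/t_k .$$

Consider a voxel where $\bar v_{k+1}>0$. There $s_{k+1}=x_{k+1}>0$, so (a), (b) and Lemma 1 give

$$s_{k+1}=z_k-g_k\le z_k-\nabla\phi(z_k)\le\bar z_k-\nabla\phi(\bar z_k).$$

Multiplying by $t_k\bar v_{k+1}$ and summing over these voxels yields

$$t_k\nabla\phi(\bar z_k)^\top\bar v_{k+1}+\tfrac12\|\bar v_{k+1}-\bar v_k\|^2\le\tfrac12\|\bar v_k\|^2-\tfrac12\|\bar v_{k+1}\|^2 .$$

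We finish with the standard estimate for averaged accelerated schemes [19], using the origin as comparison point. Let $\ell\le\phi$ be the linearization of $\phi$ at $\bar z_k$. By (2),

$$\begin{aligned}t_k^2\phi(s_{k+1})&\le t_{k-1}^2\ell(s_k)+t_k\ell(0)+t_k\nabla\phi(\bar z_k)^\top\bar v_{k+1}+\tfrac12\|\bar v_{k+1}-\bar v_k\|^2\\&\le t_{k-1}^2\phi(s_k)+t_k\phi(0)+\tfrac12\|\bar v_k\|^2-\tfrac12\|\bar v_{k+1}\|^2 .\end{aligned}$$

Summing over $k$ and using (3) proves (8). The last claim follows from $0\le x_k\le s_k$ and $0\le z_k\le2s_k$. ∎

The theorem does not bound $v_k$, which Lemma 1 controls only on average.

## V. Convergence of OS-mom2

### A. A Rate Without Error Accumulation

The next result does not use the structure (1). It holds for arbitrary vectors $g_k$, including adversarial ones.

*Theorem 2:* Let $\Psi$ be convex, differentiable and majorized by $D$ on $\mathcal X$, with a minimizer $\hat x$. Suppose that OS-mom2 satisfies $|g_k-\nabla\Psi(z_k)|\le\sigma$ for all $k<K$, where $\sigma\in\mathbb R_+^N$. Put

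$$\delta=\|\sigma\|_{D^{-1}},\qquad \rho=\max\{\|\hat x\|_D,\|s_1\|_D,\dots,\|s_K\|_D\}.$$

Then

$$\Psi(x_K)-\Psi(\hat x)\le\frac{2\|x_0-\hat x\|_D^2}{(K+1)^2}+16\rho\delta+\frac{\delta^2}2. \tag{9}$$

*Proof:* See Appendix B. ∎

Under (C1)–(C4), Theorem 1 bounds $\rho$ and confines the $z_k$ to a compact set. Both $\rho$ and $\sigma$ can then be bounded independently of $K$ and of the order. With $K=nM$, inequality (9) gives the rate $O(1/(nM)^2)$ anticipated in [1], down to a floor set by the subset imbalance. The cost error never rises above this bound later.

In comparison, the error term of [1, eq. (16)] is $(K+2)p^\top\sigma/3$, where $p$ contains the side lengths of a set assumed to contain the iterates. That bound holds in expectation for random subsets. Inequality (9) removes the factor $K$ and holds for every order. In exchange, our $\sigma$ bounds the worst subset instead of the root mean square over subsets, and a product of norms replaces $p^\top\sigma$.

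The linear dependence on $\delta$ cannot be improved for arbitrary orders. Take $N=D=1$, $x_0=0$, $0<\lambda<1$, and the two functions $f_0=\lambda(x-2)^2/2$ and $f_1=\lambda x^2/2$. Then $\hat x=1$ and $\delta=\lambda$, and Theorem 1 with $\phi=f_0$ gives $\rho\le4$. If only $f_0$ is ever used, then $x_k\to2$ and the cost error tends to $\delta/2$.

### B. Long-Run Behavior

Let $x_k^{\rm OS}$ be the OS-SQS iterates with the same initial image and subset order. For PWLS, let $A_m$ and $W_m$ be the system and weighting matrices of subset $m$, and put $H_m\triangleq MA_m^\top W_mA_m+H_R$.

*Theorem 3:* Consider a PWLS problem satisfying (C1)–(C4), with $H_m\prec2D$ for all $m$. Suppose that for some $L$ and all $k$,

$$H_{m_k}+\dots+H_{m_{k+L-1}}\succ0 .$$

Then OS-mom2 satisfies

$$\sup_{K\ge1}\ \sum_{K/2\le k\le K}\|x_k-x_k^{\rm OS}\|_D<\infty. \tag{10}$$

*Proof:* See Appendix C. ∎

If $A^\top WA+H_R\succ0$, the window condition holds for sequential order, bit-reversal order and random reshuffling. If the neighbor graph is connected, then each $H_m\succ0$, and the condition holds for every order.

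*Corollary 1:* In Theorem 3, let the order repeat a fixed permutation of the subsets. Then OS-SQS converges to a limit cycle, and OS-mom2 has the following properties.

1. For each $\epsilon>0$, only $O(\log K)$ of its first $K$ images are farther than $\epsilon$ from the cycle.
2. The average of its images over $K/2\le k\le K$ is within $O(1/K)$ of the mean of the cycle.
3. If $R=0$ and $y=A\hat x$, this average has cost error $O(1/K^2)$.

*Proof:* The contraction estimate (16) in Appendix C shows that $\|x^{\rm OS}_{k+M}-x^{\rm OS}_k\|$ decays geometrically. So OS-SQS converges geometrically to a cycle, and the first two claims follow from (10). In the last case every subset update fixes $\hat x$, so (16) shows that the cycle is $\hat x$. The cost error is then quadratic in the distance to $\hat x$. ∎

## VI. Counterexamples

### A. Exponential Divergence of OS-mom1

Take $N=10$, $M=4$ and $R=0$, and use sequential order. Each subset partitions the voxels into rays:

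- subsets $0$ and $3$ each consist of one ray through all ten voxels;
- subset $1$ consists of ten single-voxel rays;
- subset $2$ consists of the ray $\{1,2\}$ and eight single-voxel rays.

Let $A$ be the binary incidence matrix, and give a ray through $b$ voxels the weight $1/(4b)$. Let $y=A\hat x$ for any $\hat x\in\mathcal X$.

Each $H_m$ is the orthogonal projector that averages along the rays of subset $m$. The SQS matrix is $D=\mathrm{diag}\{A^\top WA\mathbf 1\}=I$. The subsets are balanced in the sense that $H_m\mathbf 1=D\mathbf 1$ for every $m$. Theorems 1–3 and Corollary 1 all apply to OS-mom2 on this problem.

*Theorem 4:* Obtain $x_0$ by adding any $\epsilon>0$ to the first voxel of $\hat x$. Then OS-mom1 satisfies $\|x_{4n+1}-\hat x\|\ge1.1^n$ for all sufficiently large $n$.

*Proof:* Put $e_k=x_k-\hat x$ and $\zeta_k=z_k-\hat x$, so that

$$e_{k+1}=\max\{-\hat x,\,(I-H_{m_k})\zeta_k\}.$$

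Let $\Delta_k=e_{k,1}-e_{k,2}$. The first update gives $\Delta_1\ge0.9\epsilon$.

Suppose that $k\equiv1\pmod4$ and $\Delta_k\ne0$. By symmetry we may assume $\Delta_k>0$. Put $u=\mu_k\Delta_k/2>0$, and follow the next four updates.

1. Subset $1$ gives $e_{k+1}=0$, and hence $\zeta_{k+1}=-\mu_ke_k$.

2. Subset $2$ gives $e_{k+2,2}=u$ and $e_{k+2,1}\in[-u,0]$, with all other entries zero. Moreover, $\zeta_{k+2}=(1+\mu_{k+1})e_{k+2}$.

3. Subset $3$ subtracts the mean of $\zeta_{k+2}$, which lies in $[0,(1+\mu_{k+1})u/10]$. Hence $e_{k+3,2}\ge0.9(1+\mu_{k+1})u$, and $e_{k+3,j}\le e_{k+2,j}\le0$ for $j\ne2$. It follows that $\zeta_{k+3,j}\le0$ for $j\ne2$, and that
$$\zeta_{k+3,2}\ge\big[0.9(1+\mu_{k+1})(1+\mu_{k+2})-\mu_{k+2}\big]u>0 .$$

4. Subset $0$ subtracts a mean $c\le\zeta_{k+3,2}/10$. Thus $e_{k+4,2}\ge\zeta_{k+3,2}-c$ and $e_{k+4,1}\le\max\{0,-c\}$. For either sign of $c$, we get $|\Delta_{k+4}|\ge0.9\,\zeta_{k+3,2}$.

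Altogether,

$$|\Delta_{k+4}|\ge0.45\,\mu_k\big[0.9(1+\mu_{k+1})(1+\mu_{k+2})-\mu_{k+2}\big]\,|\Delta_k| .$$

The factor is positive for $k\ge1$ and tends to $1.17$, which proves the claim. ∎

Once the error is large, $z_{k+1}$ has a large negative entry, which pushes the other voxel on the ray $\{1,2\}$ upward. This is the infeasibility that [1] suspected.

### B. Error Floor of OS-mom1

The methods also differ when the gradient errors are uniformly small. Take $N=D=1$, $M\ge5$, $x_0=0$ and sequential order. Define

$$\omega=\frac{2\pi}M,\qquad\lambda=\frac{2(1-\cos\omega)}{2-\cos\omega}\in(0,1),\qquad\sigma=\lambda\sin\omega,$$

$$f_m(x)=\frac\lambda2\big(x-1+\sin\omega\cos(\omega m)\big)^2 .$$

Then $\hat x=1$, and the gradient error at step $k$ is $\sigma\cos(\omega k)$. Note that $\sigma\to0$ as $M\to\infty$.

*Theorem 5:* On this problem, $\limsup_k\,[\Psi(x_k)-\Psi(\hat x)]$ is at most $65\sigma$ for OS-mom2 and at least $\sigma^{2/3}/11$ for OS-mom1.

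*Proof:* Assumption 1 holds with $\phi=\lambda(x-2)^2/2$. Theorem 1 gives $\rho\le4$, and (9) gives the first claim.

For OS-mom1, put $e_k=x_k-1$ and suppose that $\limsup_k|e_k|<1/2$. The projection is then eventually inactive, and since $\mu_k\to1$,

$$e_{k+1}=(1-\lambda)(2e_k-e_{k-1})-\sigma\cos(\omega k)+o(1).$$

Multiply by $\exp(-\mathrm i\omega k)$ and average over $k<n$. With $c_n=n^{-1}\sum_{k<n}e_k\exp(-\mathrm i\omega k)$, we obtain

$$c_n\big[\exp(\mathrm i\omega)-(1-\lambda)(2-\exp(-\mathrm i\omega))\big]=-\sigma/2+o(1).$$

By the choice of $\lambda$, the bracket equals $\mathrm i\sigma$. Hence $|c_n|\to1/2$, a contradiction.

The upper limit of the cost error is therefore at least $\lambda/8$. Finally, $\sigma^2\le2\lambda^2(1-\cos\omega)\le2\lambda^3$, so $\lambda/8\ge\sigma^{2/3}/11$. ∎

The exponent $2/3$ is the one obtained by optimally stopping the accumulating bound of [9].

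### C. OS-mom2 Without Assumption 1

Convexity and the orthant alone do not guarantee boundedness. Take $N=2$, $D=I$, $x_0=(1,0)$, and five subsets in sequential order. Let $f_4(x)$ be one quarter of the squared difference of the two voxels, and let $f_0=\dots=f_3=0$. Each $f_m$ is convex and majorized by $D$.

Write $u^\Delta$ for the first entry of a vector $u$ minus the second. The entries of $q_k$ always sum to $1$. Hence $v_k^\Delta$ has the sign of $q_k^\Delta$, and $|v_k^\Delta|\ge|q_k^\Delta|/2$. Also, $q_5^\Delta=1-t_4\ne0$.

For $k=9,14,\dots$, we have $x_{k-4}^\Delta=0$, and $q$ is constant from index $k-4$ to index $k$. Put $\kappa_k=(t_{k-4}+\dots+t_k)/t_k$. Then

$$z_k^\Delta=\kappa_kv_k^\Delta/t_k,\qquad q_{k+1}^\Delta=q_k^\Delta-\kappa_kv_k^\Delta .$$

By (3), $\kappa_k\ge4$, and $\kappa_k\to5$. Thus $|q_{k+1}^\Delta|\ge(\kappa_k/2-1)|q_k^\Delta|$, and $|z_k^\Delta|$ grows exponentially along these indices.

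## VII. Conclusion and Discussion

The two OS-momentum algorithms of [1] differ only through the constraint, and that difference can decide stability. In OS-mom2, nonnegativity limits the total momentum that each voxel can receive. For CT cost functions satisfying (C1)–(C4), this keeps the images bounded and prevents error accumulation for every subset order, without diminishing step sizes. OS-mom1 has no such protection.

The bounds need not be small. With many subsets, $\rho$ and $\sigma$ may be large, so our results are consistent with the deterioration of OS-mom2 observed in [1] within 30 iterations. Under the conditions of Theorem 3, any such departure from OS-SQS disappears in time average. We have not run numerical experiments, and the constants are not optimized.

Two questions remain. Corollary 1 allows rare excursions from the limit cycle, and we do not know whether they can recur forever. We also have not analyzed the relaxed algorithm OS-mom3 of [1], for which a similar reflection principle might permit more slowly decreasing step sizes.

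## Appendix A: Proof of Lemma 2

Let $x\in\mathcal X$. Since $[Ax]_i\ge a_{ij}x_j$ and $\dot h_i$ is nondecreasing,

$$\nabla_jf_m(x)\ge\nabla_jR(x)+\gamma_{mj}(x_j),\qquad\gamma_{mj}(u)\triangleq M\sum_{i\in I_m}a_{ij}\dot h_i(a_{ij}u).$$

Each $\gamma_{mj}$ is nondecreasing. It vanishes identically if subset $m$ does not see voxel $j$, and is eventually positive otherwise.

We can therefore choose $B>0$ and $c_j\ge0$ such that, for all $m$, $\gamma_{mj}\ge-B$ on $[0,\infty)$ and $\gamma_{mj}\ge c_j$ on $[B,\infty)$. We can take $c_j>0$ whenever every subset sees voxel $j$. By (C4), choose $\epsilon>0$ with $H_R+\epsilon I\preceq D$. Define

$$\eta_j(u)=\min\{c_j,\,-B+\epsilon[u-B]_+\},\qquad\phi(x)=R(x)+\sum_j\int_0^{x_j}\eta_j(u)\,du .$$

Then $\eta_j\le\gamma_{mj}$ for all $m$, which gives (a).

Each $\eta_j$ is nondecreasing and $\epsilon$-Lipschitz, and $0\preceq\nabla^2R\preceq H_R$. Thus $\phi$ is convex and majorized by $D$.

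The off-diagonal entries of $\nabla^2R$ are nonpositive, and its $j$th diagonal entry is at most $D_{jj}-\epsilon$. Hence $x_j-\nabla_j\phi(x)/D_{jj}$ is nondecreasing in every coordinate, which gives (b).

Every term of $\phi$ is bounded below on $\mathcal X$, so each term is also bounded above on a sublevel set. This bounds every voxel with $c_j>0$. Since $\psi(u)\to\infty$ as $|u|\to\infty$, it also bounds every neighbor difference. By (C3), all voxels are bounded. ∎

## Appendix B: Proof of Theorem 2

Put $\xi_k=g_k-\nabla\Psi(z_k)$, and let $\ell_k\le\Psi$ be the linearization of $\Psi$ at $z_k$. The point $x_{k+1}$ minimizes the 1-strongly convex function $g_k^\top x+\frac12\|x-z_k\|^2$ over $\mathcal X$. Together with (2), this gives, for every $x\in\mathcal X$,

$$\Psi(x_{k+1})\le\ell_k(x)+\tfrac12\|x-z_k\|^2-\tfrac12\|x-x_{k+1}\|^2+\xi_k^\top(x-x_{k+1}). \tag{11}$$

We use (11) with three choices of $x$.

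*Step 1: A bound for small $K$.* Choose $x=(1-1/t_k)x_k+v_{k+1}/t_k$, so that $x-z_k=(v_{k+1}-v_k)/t_k$. The last two terms of (11) sum to at most $\delta^2/2$. Hence

$$t_k^2\Psi(x_{k+1})\le t_{k-1}^2\Psi(x_k)+t_k\Psi(\hat x)+t_k(g_k-\xi_k)^\top(v_{k+1}-\hat x)+\tfrac12\|v_{k+1}-v_k\|^2+\tfrac12t_k^2\delta^2 .$$

Define

$$F_k=\tfrac12\|v_k\|^2-q_k^\top\hat x+\tfrac12\|\hat x\|^2 .$$

Since $q_k\le v_k$, we have $F_k\ge0$, and $F_0=\frac12\|x_0-\hat x\|^2$. Moreover,

$$t_kg_k^\top v_{k+1}=(q_k-q_{k+1})^\top v_{k+1}\le(v_k-v_{k+1})^\top v_{k+1},$$

which implies

$$t_kg_k^\top(v_{k+1}-\hat x)+\tfrac12\|v_{k+1}-v_k\|^2\le F_k-F_{k+1}.$$

By (6), the remaining error terms satisfy

$$-\sum_{k<K}t_k\xi_k^\top(v_{k+1}-\hat x)\le t_{K-1}^2\,\sigma^\top(s_K+\hat x)\le2t_{K-1}^2\rho\delta .$$

Summing over $k<K$ and using (3) gives

$$\Psi(x_K)-\Psi(\hat x)\le\frac{2\|x_0-\hat x\|^2}{(K+1)^2}+2\rho\delta+\frac{K\delta^2}2. \tag{12}$$

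*Step 2: A recent time with small energy.* Fix an integer $T$ with $1\le T\le K/2$, and define

$$u_k=[z_k-x_k]_+,\qquad E_k=\Psi(x_k)-\Psi(\hat x)+\tfrac12\|u_k\|^2 .$$

Since $0\le u_k\le v_k/t_k$, inequality (7) gives

$$\sum_{k=K-T}^Ku_k\le4s_K,\qquad\sum_{k=K-T}^K\|u_k\|^2\le16\rho^2. \tag{13}$$

For $K-T\le k<K$, choosing $x=\hat x$ in (11) yields

$$\Psi(x_{k+1})-\Psi(\hat x)\le\tfrac12\|z_k-\hat x\|^2-\tfrac12\|x_{k+1}-\hat x\|^2+2\rho\delta .$$

In this range, $z_k+x_k\le3s_k\le12s_K$ and $t_k\ge K/4$. All the vectors involved are nonnegative, so

$$\begin{aligned}\|z_k-\hat x\|^2-\|x_k-\hat x\|^2&=t_k^{-1}(v_k-x_k)^\top(z_k+x_k-2\hat x)\\&\le12\,s_K^\top v_k/t_k+8\rho^2/K .\end{aligned}$$

By (7), these $T$ terms sum to at most $52\rho^2$. Also, $\|x_{K-T}-\hat x\|^2\le2\rho^2$ because both vectors are nonnegative. Telescoping and using (13), we obtain

$$\sum_{k=K-T+1}^KE_k\le(1+26+8)\rho^2+2T\rho\delta .$$

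Hence some $k_0\in(K-T,K]$ satisfies

$$E_{k_0}\le35\rho^2/T+2\rho\delta. \tag{14}$$

*Step 3: The energy grows slowly after $k_0$.* Let $k_0\le k<K$ and put $d=x_{k+1}-x_k$. Choosing $x=x_k$ in (11) gives

$$\Psi(x_{k+1})\le\Psi(x_k)+\tfrac12\|z_k-x_k\|^2-\tfrac12\|d\|^2-\xi_k^\top d .$$

We bound the last three terms in turn. First, $z_k-x_k\ge-x_k/t_k$ and $t_k\ge T/2$, so

$$\|z_k-x_k\|^2\le\|u_k\|^2+4\rho^2/T^2 .$$

Second, at a voxel where $u_{k+1}>0$, we have $v_{k+1}=q_{k+1}$. There (5) and $s_k\ge x_k$ give $u_{k+1}\le\mu_kd$, and hence $u_{k+1}\le d$. It follows that

$$\|d\|^2\ge\|u_{k+1}\|^2+\|d-u_{k+1}\|^2 .$$

Third,

$$-\xi_k^\top d\le\sigma^\top u_{k+1}+\tfrac12\delta^2+\tfrac12\|d-u_{k+1}\|^2 .$$

Combining these bounds gives

$$E_{k+1}\le E_k+\sigma^\top u_{k+1}+\tfrac12\delta^2+2\rho^2/T^2 .$$

Summing from $k_0$ to $K-1$ and using (13) and (14), we find

$$\Psi(x_K)-\Psi(\hat x)\le\frac{37\rho^2}T+6\rho\delta+\frac{T\delta^2}2. \tag{15}$$

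*Step 4: Choice of $T$.* If $\delta=0$, then (12) proves (9). If $\rho=0$, then $x_K=\hat x=0$. Otherwise take $T=\lceil6\rho/\delta\rceil$.

If $K\ge2T$, the right side of (15) is at most $16\rho\delta+\delta^2/2$. If $K<2T$, then $K\le12\rho/\delta+1$, and the last two terms of (12) sum to at most $8\rho\delta+\delta^2/2$. ∎

## Appendix C: Proof of Theorem 3

Let $U_m(x)=[x-\nabla f_m(x)]_+$. For $l<k$, put $\Phi_{l,k}=U_{m_{k-1}}\circ\dots\circ U_{m_l}$. By Theorem 1 and Lemma 2, some box $\mathcal B_0\subset\mathcal X$ contains $\hat x$ and all $x_k$ and $z_k$.

By Assumption 1, every OS-SQS orbit is bounded voxelwise by the projected gradient orbit of $\phi$ with the same starting point. The latter orbit does not increase $\phi$. Hence all OS-SQS orbits starting in $\mathcal B_0$ remain in a larger box $\mathcal B_1$.

On $\mathcal B_1$ we have $cH_m\preceq\nabla^2f_m\preceq H_m$ for some $c>0$. For $x,x'\in\mathcal B_1$, it follows that

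$$U_m(x)-U_m(x')=\Theta(I-G)(x-x'),$$

where $\Theta$ is diagonal, $0\preceq\Theta\preceq I$, and $cH_m\preceq G\preceq H_m\prec2I$.

Such a matrix $\Theta(I-G)$ has norm at most one. If it preserves the norm of a vector $e$, then $H_me=0$ and the matrix fixes $e$. By the window condition, every product of $L$ consecutive factors therefore has norm less than one.

The factors range over compact sets, and there are finitely many possible windows. Thus there are $C_0$ and $\theta\in(0,1)$ such that

$$\|\Phi_{l,k}(x)-\Phi_{l,k}(x')\|\le C_0\theta^{k-l}\|x-x'\|\qquad\forall x,x'\in\mathcal B_0. \tag{16}$$

Since $x_{l+1}=U_{m_l}(z_l)$, telescoping gives

$$x_k-x_k^{\rm OS}=\sum_{l<k}\big[\Phi_{l,k}(z_l)-\Phi_{l,k}(x_l)\big],$$

and hence

$$\|x_k-x_k^{\rm OS}\|\le C_0\sum_{l<k}\theta^{k-l}\|z_l-x_l\|. \tag{17}$$

By (3), (7) and the boundedness of $s_K$, the sums

$$\sum_{K/2\le l\le K}\|z_l-x_l\|\le4\|s_K\|_1+\sum_{K/2\le l\le K}\frac{\|x_l\|}{t_l}$$

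are bounded uniformly in $K$.

Now sum (17) over $K/2\le k\le K$. The terms with $l\ge K/4$ contribute $O(1)$, by the preceding bound. The earlier terms contribute $O(K\theta^{K/4})$, because $z_l-x_l$ is bounded. This proves (10). ∎

## References

[1] D. Kim, S. Ramani, and J. A. Fessler, "Combining ordered subsets and momentum for accelerated X-ray CT image reconstruction," *IEEE Trans. Med. Imag.*, vol. 34, no. 1, pp. 167–178, 2015.

[2] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, no. 4, pp. 601–609, 1994.

[3] H. Erdoğan and J. A. Fessler, "Ordered subsets algorithms for transmission tomography," *Phys. Med. Biol.*, vol. 44, no. 11, pp. 2835–2851, 1999.

[4] Y. Nesterov, "A method for unconstrained convex minimization problem with the rate of convergence $O(1/k^2)$," *Dokl. Akad. Nauk USSR*, vol. 269, no. 3, pp. 543–547, 1983.

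[5] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[6] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, no. 1, pp. 127–152, 2005.

[7] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Program.*, vol. 159, pp. 81–107, 2016.

[8] O. Devolder, "Stochastic first order methods in smooth convex optimization," CORE, Catholic Univ. Louvain, Tech. Rep., 2011.

[9] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, pp. 37–75, 2014.

[10] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Adv. Neural Inf. Process. Syst.*, 2011.

[11] A. d'Aspremont, "Smooth optimization with approximate gradient," *SIAM J. Optim.*, vol. 19, no. 3, pp. 1171–1183, 2008.

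[12] M. B. Cohen, J. Diakonikolas, and L. Orecchia, "On acceleration with noise-corrupted gradients," in *Proc. Int. Conf. Mach. Learn.*, 2018.

[13] A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny, "Accelerated gradient methods with absolute and relative noise in the gradient," *Optim. Methods Softw.*, vol. 38, 2023.

[14] M. Assran and M. Rabbat, "On the convergence of Nesterov's accelerated gradient method in stochastic settings," arXiv:2002.12414, 2020.

[15] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White, "Resonance in weight space: Covariate shift can drive divergence of SGD with momentum," arXiv:2203.11992, 2022.

[16] T. H. Tran, K. Scheinberg, and L. M. Nguyen, "Nesterov accelerated shuffling gradient method for convex optimization," in *Proc. Int. Conf. Mach. Learn.*, 2022.

[17] L. Shaw and P. A. Whalley, "Randomised splitting methods and stochastic gradient descent," arXiv:2504.04274, 2025.

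[18] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory Probab. Appl.*, vol. 6, no. 3, pp. 264–274, 1961.

[19] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, no. 3, pp. 697–725, 2006.
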